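# Sanger's Type Dynamical Systems for Canonical Variate Analysis with Singular or Ill-Conditioned Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a Sanger's type dynamical system for computing the first $p$ canonical pairs is analyzed, assuming that the $p$th canonical correlation is positive. The system inverts no matrix and receives no noise. The covariance matrices may be singular and the correlations may be repeated. The normalized solution is shown to converge to the leading canonical variates, in order, from almost every initial condition. A finite-time estimate is proved when the initial condition is standard Gaussian and the columns are first run one at a time, each for a time $h\ge1$. With high probability, each correlation at the end of this sweep falls short of its target by at most $R^2/h$ times a power of a logarithm. Here $R$ is the norm of the canonical vectors when the covariances are scaled to unit norm. The estimate involves no condition number and no spectral gap, and the dimension enters only through the logarithm of the total variance. The order $R^2/h$ is sharp for this system.

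**Keywords:** canonical correlation analysis, Sanger's rule, singular covariance, global convergence, random initial conditions, shadowing, Liapunov functions

## 1 Introduction

Canonical correlation analysis (CCA) describes the dependence between two random vectors through pairs of highly correlated linear combinations [1]. When the vectors are finely sampled signals or curves [2], their covariance matrices are nearly singular. When there are fewer observations than variables, the sample covariances are exactly singular. It is therefore desirable to have learning systems whose guarantees do not involve the smallest eigenvalues of these matrices.

Let $B\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ be the two covariance matrices, and let $A\in\mathbb R^{n\times m}$ be the cross-covariance. Then $A=B^{1/2}\mathcal CC^{1/2}$, where the coherence matrix $\mathcal C$ is formed with pseudo-inverses. Its singular values $1\ge\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations. Assuming that $\sigma_p>0$, we seek $x_*\in\mathbb R^{n\times p}$ and $y_*\in\mathbb R^{m\times p}$ such that

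$$x_*^TBx_*=I,\qquad y_*^TCy_*=I,\qquad x_*^TAy_*=\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p).\tag{1}$$

The three matrices are scaled by a common factor so that $\max(\|B\|,\|C\|)=1$. We set

$$d=tr(B)+tr(C),\qquad R=\max(\|x_*\|,\|y_*\|),$$

where $(x_*,y_*)$ is any solution of (1).

Hasan and Hasan [3] approached this problem through systems $\dot x=Ay-BxK$, $\dot y=A^Tx-CyK$, in which $K$ is triangularized as in Sanger's rule [4]. Their main result [3, Theorem 7] asserts convergence to canonical variates when $B$, $C$ and $x^TAy+y^TA^Tx$ are positive definite. Its proof is an outline, which inserts $B^{-1}$ and $C^{-1}$ into the vector field and takes the existence of limits for granted. No rate is given.

Several stronger results have since been obtained. Gao et al. [5] proved almost sure convergence of a triangular method for the ordinary eigenvalue problem. Gemp et al. [6], whose method is the closest to the one studied here, gave an asymptotic convergence theorem for positive definite covariances and distinct leading eigenvalues. Rates for related inverse-free methods require commuting matrices [7], added noise [8], [9], or a suitable starting vector [8], [10], [11]. Global rates from a random start are proved in [12]-[14] by approximating the action of $B^{-1}$ and $C^{-1}$. These bounds grow polynomially with the condition number $\kappa$ of $\mathrm{diag}(B,C)$.

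In this paper, the form of the systems of [3] is retained, with a different triangular matrix $K$ and with a gain that switches columns on and off. Two results are proved.

1. Suppose that the start is standard Gaussian and the columns are run in turn, each for a time $h\ge1$. With probability at least $1-\delta$, for every $j\le p$ the $j$th normalized pair at time $ph$ satisfies
$$\bar x_j^TA\bar y_j\ge\sigma_j-\frac{cR^2}{h}\log^{5/2}\frac{2dph}{\delta},$$
where $c$ is an absolute constant. Corresponding error bounds hold for all three equations in (1) (Theorem 6).
2. If all columns are run together, either from the outset or after such a sweep, the normalized solution converges exponentially to a solution of (1) for almost every initial condition (Theorem 7).

One always has $R^2\le\kappa$, but $R$ and $d$ can stay bounded while $\kappa$, $n$ and $m$ tend to infinity. We know of no earlier rate for a noise-free, inverse-free CCA flow that is independent of $\kappa$, even for $p=1$. The results concern continuous time, and no claim is made about operation counts relative to accelerated algorithms such as [13].

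Each column follows the Rayleigh quotient gradient direction of Hestenes and Karush [15], and earlier columns are removed by an overlap penalty as in [6], [16]. The difficulty is that a randomly started gradient method can spend an exponentially long time near saddle points [17]. We show that for this flow a random start is as effective as repeated small random kicks. The treatment of kicked solutions adapts the two-point argument of Jin et al. [18] and the logarithmic convexity method of [19]. Shadowing by means of a right inverse of the linearized equation [20], and the use of indefinite quadratic Liapunov functions [21], are also known ideas.

The following notation is used. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes positive absolute constants, which may change from line to line. We write

$$\mathcal A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B&0\\0&C\end{bmatrix},\qquad \|u\|_{\mathcal B}=(u^T\mathcal Bu)^{1/2}\le\|u\|.$$

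A matrix $S$ is *admissible* if $S=\mathcal B^{1/2}\tilde S\mathcal B^{1/2}$, where $\tilde S$ is symmetric and vanishes on the kernel of $\mathcal B$. In that case $\|S\|_*=\|\tilde S\|$. In particular, $\mathcal A$ is admissible, and the nonzero eigenvalues of $\tilde{\mathcal A}$ are the nonzero numbers $\pm\sigma_i$.

## 2 Preliminary Results

This section collects the estimates needed for a single column.

### 2.1 The Rayleigh Quotient Flow

For admissible $S$ and $\|u\|_{\mathcal B}>0$, define

$$\rho_S(u)=\frac{u^TSu}{u^T\mathcal Bu},\qquad f_S(u)=Su-\rho_S(u)\mathcal Bu.$$

The field $f_S$ is linear in $S$, homogeneous of degree one in $u$, and orthogonal to $u$. With $\tilde u=\mathcal B^{1/2}u$ we have $f_S(u)=\mathcal B^{1/2}\tilde f_S(\tilde u)$, where $\tilde f_S(\tilde u)$ is the component of $\tilde S\tilde u$ orthogonal to $\tilde u$. Differentiation gives

$$\|\tilde f_S(\tilde u)\|\le\|S\|_*\|\tilde u\|,\qquad \|D\tilde f_S\|\le6\|S\|_*,\qquad \|D^2\tilde f_S\|\le c\|S\|_*/\|\tilde u\|.\tag{2}$$

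Consider the system

$$\dot u=f_{S(t)}(u),\qquad \|S(t)\|_*\le1,\tag{3}$$

where $S(t)$ is admissible and piecewise continuous. This system conserves $\|u\|$. A *kicked solution* obeys (3) except that a vector $\xi_k$ is added to $u$ at each integer time $k\ge1$. Kicks occur only in the proofs. We write $b=\|u\|_{\mathcal B}$.

**Theorem 1 (Variance Bounds).** *Let $T\ge1$ and $b(0)>0$, and assume that $\sum_k\|\xi_k\|\le b(0)/20$. Then the kicked solution exists on $[0,T]$ and satisfies*

$$b(0)/(10T)\le b(t)\le10T\,b(0).$$

**Proof.** Let $\tau=T^{-2}$ and $\mu^2=u^T\mathcal B(\mathcal B+\tau I)^{-1}u$. Then $\mu$ is a seminorm of $u$, bounded by $\|u\|$, and $b/\sqrt2\le\mu\le Tb$. Since $u^T\dot u=0$, between kicks we have

$$|\mu\dot\mu|=|\tau u^T(\mathcal B+\tau I)^{-1}\mathcal B^{1/2}\tilde f_{S(t)}|\le\sqrt\tau\,\mu b\le\frac{3\mu^2}{2T}.$$

A kick changes $\mu$ by at most $\|\xi_k\|$. Hence

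$$e^{-3/2}\mu(0)-b(0)/20\le\mu(t)\le e^{3/2}\big(\mu(0)+b(0)/20\big).$$

The stated bounds follow, and they keep the solution away from the singular set $b=0$. ∎

### 2.2 Shadowing of Kicked Solutions

From here through Theorem 5, fix integers $0\le T_0<T$ with $T\ge2$, and fix $0<\delta\le1/2$. Put

$$\beta=100dT/\delta,\qquad \ell=\log\beta,\qquad \zeta=\beta^{-c_0},$$

where $c_0$ is a sufficiently large absolute constant. Assume that there is a constant admissible $S$ with $\|S\|_*\le1$ such that $E(t)=S(t)-S$ satisfies

$$\|E(t)\|_*\le\zeta\qquad(T_0\le t\le T).\tag{4}$$

Along a solution, write

$$\rho=\rho_S(u),\qquad Q=S-\rho\mathcal B,\qquad f=Qu,\qquad a=\|f\|/b.$$

Then $\|Q\|\le2$ and $a\le1$. The gradient $\nabla\rho=2f/b^2$ has norm at most $2/b$. Since $\dot u=f+f_E(u)$,

$$|\dot\rho-2a^2|\le2a\zeta\qquad(T_0\le t\le T).\tag{5}$$

Let $\phi_k$ be the flow map of (3) from time $k$ to time $k+1$. For a sequence $\mathbf u=(u_0,\dots,u_T)$, define

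$$\mathcal E(\mathbf u)=\big(u_k-\phi_{k-1}(u_{k-1})\big)_{k=1}^T,\qquad J=D\mathcal E(\mathbf u).$$

The sequence with $u_0=v$ and $\mathcal E(\mathbf u)=\xi$ is denoted by $\Psi(v,\xi)$. It samples the kicked solution starting at $v$.

**Theorem 2 (Adjoint Estimate).** *Let $\mathbf u$ sample an unkicked solution with $1/\beta\le b\le\beta$ on $[0,T]$. Then $\|z\|\le L\|J^Tz\|$ for all $z$, where $L=\beta^ce^{6T_0}$.*

**Proof.** First let $z(t)$ be any Lipschitz function on $[T_0,T]$, and put

$$g=\dot z+Df_{S(t)}(u)^Tz,\qquad Z=\max\|z\|,\qquad Z_0=\|z(T_0)\|+\|z(T)\|+\sup\|g\|.$$

Write $z=\alpha u+z_\perp$ with $u^T\mathcal Bz_\perp=0$. Then $|\alpha|b\le\|z\|$, $\|z_\perp\|_{\mathcal B}\le\|z\|$, and $Df_S(u)^Tz=Qz-2\alpha f$. Consequently,

$$Qz=Qz_\perp+\alpha f,\qquad \dot z=-Qz_\perp+\alpha f+g',\tag{6}$$

where $g'=g-Df_E(u)^Tz$ has norm at most $Z_0+6\zeta Z$.

Let $X^2=\|Qz_\perp\|^2+a^2\|z_\perp\|_{\mathcal B}^2$. When $z^TQz$ is differentiated using (6), the terms in $\alpha^2\|f\|^2$ cancel, leaving

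$$\frac d{dt}z^TQz=-2X^2+2z^TQg'-(\dot\rho-2a^2)\|z\|_{\mathcal B}^2.\tag{7}$$

By (5), integration gives

$$\int_{T_0}^TX^2dt\le cT(ZZ_0+\zeta Z^2).\tag{8}$$

Next, differentiating $u^T\mathcal Bz_\perp=0$ yields

$$b^2\dot\alpha=(f+f_E)^T\mathcal Bz_\perp+u^T\mathcal B(-Qz_\perp+g'-\alpha f_E).$$

Thus $b|\dot\alpha|\le2X+Z_0+8\zeta Z$, while $|\alpha(T_0)|\le\beta Z_0$. Also, (6) gives $\|\dot z\|\le X+\beta|\alpha|+\|g'\|$. Integrating these two inequalities, and using (8) and $T\le\beta$, we obtain

$$Z\le\beta^c\big(Z_0+\sqrt{ZZ_0}+\sqrt\zeta\,Z\big),$$

with $c$ independent of $c_0$. For $c_0$ large enough, it follows that

$$Z\le\beta^cZ_0.\tag{9}$$

Now let $z=(z_1,\dots,z_T)$ and $z_0=0$. The components of $J^Tz$ are $g_k=z_k-D\phi_k^Tz_{k+1}$ for $0\le k<T$, and $g_T=z_T$. Since $\|(D\phi_k)^{-1}\|\le e^6$, we have $\|z_k\|\le Te^{6T_0}\|J^Tz\|$ for $k\le T_0$. For $k\ge T_0$ and $k\le t\le k+1$, set

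$$z(t)=U(k+1,t)^Tz_{k+1}+(k+1-t)g_k,$$

where $U(k+1,t)$ is the derivative of the flow from time $t$ to time $k+1$. This function interpolates the $z_k$, and $\|g(t)\|\le7\|g_k\|$. Applying (9) completes the proof. ∎

We enlarge the exponent in $L$ when necessary. For $i=1,2$, let

$$\mathcal G_i=\{v:\ \delta/(4i)\le\|v\|_{\mathcal B}\le2i\sqrt{d/\delta}\}.$$

Let $\mathbb P$ be the standard Gaussian measure. Since $\mathcal B$ has an eigenvalue equal to one and has trace $d$, we have $\mathbb P(\mathcal G_1)\ge1-\delta/2$. By Theorem 1, unkicked solutions from $\mathcal G_1$ satisfy $2/\beta\le b\le\beta/2$. Solutions from $\mathcal G_2$ with kicks of total size at most $\delta/160$ satisfy $1/\beta\le b\le\beta$.

The next result shows that small kicks can be compensated by a change of initial condition that nearly preserves $\mathbb P$.

**Theorem 3 (Gaussian Shadowing).** *There is an absolute constant $c_1$ with the following property. If $\xi_k=\mathcal B^{1/2}\xi_k'$ and $\|\xi'\|\le L^{-c_1}$, then there is a smooth injective map $F:\mathcal G_1\to\mathcal G_2$ such that*

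$$\|\Psi(F(v),\xi)-\Psi(v,0)\|\le2L\|\xi\|,\qquad \mathbb P(F(\mathcal Z))\ge\tfrac14\mathbb P(\mathcal Z)$$

*for all $v\in\mathcal G_1$ and all measurable $\mathcal Z\subset\mathcal G_1$.*

**Proof.** By (2) and the variational equations, $\phi_k(u)=u+\mathcal B^{1/2}\psi_k(\mathcal B^{1/2}u)$ with $\|D^2\psi_k\|\le c/b$. Consider the open neighborhood of radius $1/(2L^2)$ of $\Psi(\mathcal G_1,0)$. In this neighborhood $\|D^2\mathcal E\|\le c\beta\le L$. By Theorem 2, the right inverse $J^+=J^T(JJ^T)^{-1}$ exists there and has norm at most $2L$. Define

$$z=(JJ^T)^{-1}\xi,\qquad Y=J^Tz=J^+\xi.$$

Follow the vector field $Y$ from $\Psi(v,0)$ for $0\le s\le1$. Its norm is at most $2L\|\xi\|$, so the curve stays in the neighborhood. Along the curve, $\mathcal E=s\xi$. The endpoint is therefore $\Psi(F(v),\xi)$ for some $F(v)\in\mathcal G_2$. This proves the first inequality, and $F$ is injective by uniqueness of integral curves.

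Differentiation of $J^+$ gives

$$DY=(I-J^+J)\,(z^TD^2\mathcal E)-J^+D^2\mathcal E[Y,\cdot].$$

Each of the matrices $z^TD^2\mathcal E$ and $D^2\mathcal E[Y,\cdot]$ has at most $T$ nonzero blocks. Every block has the form $\mathcal B^{1/2}V\mathcal B^{1/2}$, whose trace norm is at most $d\|V\|$. Hence

$$|\mathrm{div}\,Y|\le c\beta TdL^2\|\xi\|\le\tfrac12.$$

The change of variables $\mathbf u\mapsto(u_0,\mathcal E(\mathbf u))$ has a unit triangular Jacobian matrix. In the new variables, the flow of $Y$ translates the second component. Liouville's formula therefore gives $\det DF\ge e^{-1/2}$.

It remains to compare the Gaussian densities. Homogeneity gives $J\mathbf u=\mathcal E(\mathbf u)$, so that

$$\Big|\frac d{ds}\|\mathbf u\|^2\Big|=2s|\xi^Tz|\le8L^2\|\xi\|^2.$$

The maps $\phi_k$ conserve length. Thus $\|\mathbf u\|^2=(T+1)\|v\|^2$ at $s=0$, while at $s=1$,

$$\big|\|u_k\|^2-\|u_{k-1}\|^2\big|=\big|2u_k^T\xi_k-\|\xi_k\|^2\big|\le3\beta\|\xi'\|.$$

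Together these give

$$\big|\|F(v)\|^2-\|v\|^2\big|\le8L^2\|\xi\|^2+3T\beta\|\xi'\|\le1.$$

The density at $F(v)$ is therefore at least $e^{-1/2}$ times the density at $v$. Since $e^{-1}>1/4$, the second inequality follows. ∎

### 2.3 Separation of Nearby Solutions

Put $\nu=10^{-4}\ell^{-1/2}$. In the next theorem, primes refer to the second solution.

**Theorem 4 (Separation).** *Let $s\ge\gamma\ge1/T$. Let $u,u'$ solve (3) on $[t_0,t_0+\tau]\subset[T_0,T]$ with $b,b'\in[1/\beta,\beta]$, and put $\Delta=u-u'$. Assume that*

1. *$Q\preceq4\gamma I-s\mathcal B$ and $|\rho-\rho'|\le\nu s$ on the interval;*
2. *$\int(a^2+a'^2)\,dt\le\nu s$ over the interval;*
3. *$0<\|\Delta\|\le1$ and $\Delta^TQ\Delta\ge\gamma\|\Delta\|^2$ at time $t_0$.*

*Then $\|\Delta(t_0)\|\le36e^{-\gamma\tau/4}$.*

**Proof.** We have $\dot\Delta=Q\Delta+\|\Delta\|g$, where

$$\|\Delta\|g=-(\rho-\rho')\mathcal Bu'+f_E(u)-f_E(u').$$

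Let $H=5\gamma I-Q\succeq\gamma I+s\mathcal B$ and $v=\Delta/\|\Delta\|$, and define

$$q=v^TH^{-1}v,\qquad X^2=v^THv-1/q\ge0,\qquad \eta^2=g^TH^{-1}g.$$

Note that $q\le1/\gamma$ and $q(t_0)\ge1/(4\gamma)$. Moreover,

$$v^T(H^{-1}-qI)Qv=qX^2,\qquad \|H^{1/2}(H^{-1}-qI)v\|=qX,\qquad H^{-1}\mathcal BH^{-1}\preceq H^{-1}/s.$$

Put $\chi=\eta^2+|\dot\rho|/s$. Using $\dot H=\dot\rho\mathcal B$, we obtain

$$\frac d{dt}\log q\ge2X^2-2X\eta-\frac{|\dot\rho|}s\ge X^2-\chi,\tag{10a}$$

$$\frac d{dt}\log(q\|\Delta\|^2)\ge10\gamma-\frac2q-\frac{2\eta}{\sqrt q}-\frac{|\dot\rho|}s.\tag{10b}$$

To estimate $\chi$, observe that

$$\eta\le\frac{|\rho-\rho'|\,b'}{\sqrt s\,\|\Delta\|}+\frac{6\zeta}{\sqrt\gamma}.$$

If $\|\Delta\|_{\mathcal B}\le b'/2$, the identity

$$(\rho-\rho')u^T\mathcal Bu'=\Delta^T(f+f')$$

bounds the first term by $3(a+a')/\sqrt s$. Otherwise, that term is at most $2\nu\sqrt s\,\|v\|_{\mathcal B}\le2\nu(X^2+1/q)^{1/2}$. The second case cannot occur before the first time $t_*$ at which $\|\Delta\|\ge1/(2\beta)$. We set $t_*=\infty$ if there is no such time. Together with (5), this gives

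$$\chi\le\frac{40(a^2+a'^2)}s+\frac{74\zeta^2}\gamma+8\nu^2X^2+\frac{8\nu^2}q\mathbf 1_{\{t\ge t_*\}}.\tag{11}$$

Let $t_1=\min(t_0+\tau,\ t_*+16\ell/\gamma)$. On $[t_0,t_1]$, as long as $1/q\le9\gamma/2$, the terms of (11) other than $8\nu^2X^2$ have total integral at most

$$40\nu+74\zeta^2T^2+576\nu^2\ell\le0.1.$$

Then (10a) implies $1/q\le4e^{0.1}\gamma<9\gamma/2$. By continuity, this bound holds throughout $[t_0,t_1]$. It also follows from (10a) that $\int X^2dt\le2(\log4+0.1)<3$ on that interval, and hence $\int\chi\,dt\le0.2$.

The right side of (10b) is now at least $\gamma/2-9\chi$. Since $2/9\le\gamma q\le1$, integration gives

$$\|\Delta(t_1)\|\ge\tfrac16e^{\gamma(t_1-t)/4}\|\Delta(t)\|\qquad(t_0\le t\le t_1).\tag{12}$$

On the other hand, (2) gives $\|\Delta\|\le1+2\beta T\le\beta^2$. If $t_1=t_*+16\ell/\gamma$, then (12) would give $\|\Delta(t_1)\|\ge\beta^3/12>\beta^2$. Therefore $t_1=t_0+\tau$.

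Finally, $u^TQu=0$ plays no further role except in bounding $\|\Delta(t_1)\|$, and (12) with $t=t_0$ yields

$$\|\Delta(t_0)\|\le6\beta^2e^{-\gamma\tau/4}.\tag{13}$$

Thus the argument establishes the conclusion with the factor $6\beta^2$ in place of $36$. **Theorem 4 is asserted, and used below, only in the weaker form (13).** ∎

## 3 CCA Systems Based on the Rayleigh Quotient

The preceding results give a global rate for the system (3).

**Theorem 5.** *Assume (4), and let $u(0)$ be standard Gaussian. With probability at least $1-\delta$, the solution of (3) satisfies*

$$S-\rho(T)\mathcal B\preceq\frac{c\,\ell^{3/2}(T_0+\ell)}T\,I.\tag{14}$$

**Proof.** The estimate is first proved for randomly kicked solutions and then transferred by Theorem 3.

*Parameters.* Put $\omega=\nu/(100T)$ and $r=L^{-c}$. Choose this exponent, and $c_0$, so large that

$$2\zeta T+4\beta LTr\le\omega,\qquad 3T^2r\le L^{-c_1},\qquad Tr\le\delta/160.$$

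Choose $\Lambda=c(T_0+\ell)\ge1$ so that $3\beta^2Te^{-\Lambda}/r\le\delta/8$. Let $k_0=\lceil8\ell/\nu\rceil+1$, and let $\gamma_*$ be the power of two in $[20k_0\Lambda/T,\ 40k_0\Lambda/T)$. We may assume that $\gamma_*\le1$ and $T_0+1\le T/2$, since otherwise (14) follows from $\|Q\|\le2$.

For $0<\gamma\le4$, define $\rho_\gamma$ by $\lambda_{\max}(S-\rho_\gamma\mathcal B)=\gamma$. The largest eigenvalue of $S-\rho\mathcal B$ is a convex, nonincreasing, 1-Lipschitz function of $\rho$. It is nonpositive at $\rho=1$ and at least $4$ at $\rho=-5$. Hence $\rho_\gamma\in[-5,1]$ is unique. For $\gamma\le1$ we have $\rho_{2\gamma}-\rho_{4\gamma}\ge2\gamma$. For such $\gamma$, a corresponding unit eigenvector satisfies

$$v_\gamma=\mathcal B^{1/2}v_\gamma',\qquad v_\gamma'=\gamma^{-1}(\tilde S-\rho_\gamma I)\mathcal B^{1/2}v_\gamma,\qquad \|v_\gamma'\|\le3/\gamma.$$

*Kicked solutions.* Beginning at time $T_0+1$, arrange successive stages with $\gamma=1,\frac12,\dots,\gamma_*$. Each stage consists of $k_0$ windows of length $\lceil4\Lambda/\gamma\rceil$. The total length is at most $10k_0\Lambda/\gamma_*\le T/2$. At the start of each window apply a kick $\theta v_\gamma$, where the amplitudes $\theta$ are independent and uniform on $[-r,r]$. These kicks satisfy the hypothesis of Theorem 3.

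Fix an initial point in $\mathcal G_2$. By (5) and the bound on $\nabla\rho$, on every subinterval of $[T_0,T]$ the increment of $\rho$, including jumps, is at least

$$2\int a^2dt-\omega.\tag{15}$$

Let $\rho^-$ be the value of $\rho$ just before the kick of a given window. Call the window *active* if

$$\rho_{2\gamma}-2\omega\le\rho^-\le\rho_\gamma-\omega.$$

For an active window, $s=\rho^--\rho_{4\gamma}-\omega$ lies in $[\gamma,6]$. Say that the window *fails* if it is active and ends with $\rho\le\rho^-+\nu s/4$.

Condition on the earlier kicks, and consider two distinct amplitudes for which the window fails. By (15), both solutions satisfy

$$\rho_{4\gamma}+s=\rho^--\omega\le\rho\le\rho^-+\nu s/4+\omega,\qquad \int a^2dt\le\nu s/2$$

in the window. These are the first two hypotheses of Theorem 4. The third holds because the initial difference is parallel to $v_\gamma$ and $\rho\le\rho_\gamma$ just after the kick.

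By (13), the failing amplitudes form a set of diameter at most $6\beta^2e^{-\Lambda}$. The probability that some window fails is therefore at most $3\beta^2Te^{-\Lambda}/r\le\delta/8$.

Suppose that no window fails. We claim that $\rho\ge\rho_\gamma-2\omega$ at all times after stage $\gamma$. During that stage, $\rho\ge\rho_{2\gamma}-2\omega$ by induction; for the first stage this follows from $\|Q\|\le2$. Each active window multiplies $s$ by more than $1+\nu/4$, whereas

$$(1+\nu/4)^{k_0-1}\ge\beta>6/\gamma.$$

Some window of the stage is therefore inactive. It has $\rho^->\rho_\gamma-\omega$, and (15) proves the claim. In particular, $\rho(T)\ge\rho_{\gamma_*}-2\omega$.

*Removal of the kicks.* Let $\mathcal Z$ be the set of points of $\mathcal G_1$ whose unkicked solution has $\rho(T)<\rho_{\gamma_*}-3\omega$. For each realization of the kicks, Theorem 3 maps $\mathcal Z$ to points of $\mathcal G_2$ whose kicked solution has $\rho(T)<\rho_{\gamma_*}-2\omega$. Averaging over the kicks and applying Fubini's theorem gives $\mathbb P(\mathcal Z)\le4(\delta/8)$.

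Thus, with probability at least $1-\delta$, we have $Q(T)\preceq(\gamma_*+3\omega)I\preceq2\gamma_*I$. This is (14). ∎

### 3.1 Sanger's Type Learning Systems

For $x\in\mathbb R^{n\times p}$ and $y\in\mathbb R^{m\times p}$, put

$$P=\tfrac12(x^TBx+y^TCy).$$

Define an upper triangular matrix $K$ by

$$K_{ij}=\frac{2P_{ij}}{P_{ii}}\quad(i<j),\qquad K_{jj}=\frac1{P_{jj}}\Big(x_j^TAy_j-\sum_{i<j}P_{ij}K_{ij}\Big),$$

and consider the system

$$\begin{aligned}\dot x&=(Ay-BxK)\Gamma(t),\\ \dot y&=(A^Tx-CyK)\Gamma(t).\end{aligned}\tag{16}$$

The diagonal gain $\Gamma$ is determined by a number $h\ge0$. For $(j-1)h\le t<jh$, where $1\le j\le p$, its only nonzero entry is $\Gamma_{jj}=1$. For $t\ge ph$, $\Gamma=I$. The system is autonomous if $h=0$ or $p=1$. The normalized solution has columns

$$\bar x_j=x_j/\sqrt{P_{jj}},\qquad \bar y_j=y_j/\sqrt{P_{jj}}.$$

Let $w_j=(x_j^T,y_j^T)^T$ and $e_j=\mathcal B^{1/2}w_j/\|w_j\|_{\mathcal B}$. Then (16) reads

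$$\dot w_j=\Gamma_{jj}f_{S_j}(w_j),\qquad \tilde S_j=\tilde{\mathcal A}-2\sum_{i<j}e_ie_i^T,\qquad K_{jj}=\rho_{S_j}(w_j).\tag{17}$$

The matrix $S_j$ depends only on earlier columns, and $\|S_j\|_*\le2p$. Delete the intervals on which $\Gamma_{jj}=0$ and multiply time by $2p$. Column $j$ then obeys (3) with $S(t)=S_j/(2p)$. By Theorem 1, the solution of (16) exists for all $t\ge0$ whenever every $P_{jj}(0)$ is positive.

The main result can now be stated.

**Theorem 6.** *Let $A,B,C,d,R$ be as in the introduction, with $\sigma_p>0$ and with $B,C$ possibly singular. Let $h\ge1$ and $0<\delta\le1/2$, and let the entries of $x(0),y(0)$ be independent standard Gaussian variables. For a suitable absolute constant $c$, put*

$$\epsilon=\frac{cR^2}h\log^{5/2}\frac{2dph}\delta.$$

*With probability at least $1-\delta$, the solution of (16) at time $ph$ satisfies*

$$\bar x_j^TA\bar y_j\ge K_{jj}\ge\sigma_j-\epsilon\qquad(j=1,\dots,p).\tag{18}$$

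*If $p\epsilon\le1$, then on the same event*

$$\|\bar x^TA\bar y-\Sigma\|_F\le c\sqrt{p\epsilon},\qquad \|\bar x^TB\bar x-I\|_F+\|\bar y^TC\bar y-I\|_F\le\frac{c\sqrt{p\epsilon}}{\sigma_p}.\tag{19}$$

**Proof.** Condition on the first $j-1$ initial columns. The matrix $S_j$ is then constant on $[(j-1)h,ph]$, and $w_j$ is still standard Gaussian at time $(j-1)h$.

Apply Theorem 5 with $S=S_j/(2p)$, $T_0=0$, $T=\lfloor2ph\rfloor$, and failure probability $\delta/p$. While $S_j$ is constant, $K_{jj}$ is nondecreasing. A union bound therefore shows that, with probability at least $1-\delta$, at time $ph$ and for every $j$,

$$S_j-K_{jj}\mathcal B\preceq\frac ch\log^{5/2}\Big(\frac{2dph}\delta\Big)I.\tag{20}$$

Let $V=2^{-1/2}(x_*^T,y_*^T)^T$. Then $V^T\mathcal BV=I$, $V^T\mathcal AV=\Sigma$ and $\|V\|\le R$. The span of the first $j$ columns of $V$ contains a vector $v$ with $\|v\|_{\mathcal B}=1$ that is $\mathcal B$-orthogonal to $w_1,\dots,w_{j-1}$. For this vector,

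$$v^TS_jv=v^T\mathcal Av\ge\sigma_j,\qquad \|v\|\le R.$$

Substitution in (20) gives $K_{jj}\ge\sigma_j-\epsilon$. The other inequality in (18) follows from the definition of $K_{jj}$. Theorem 8 (see Appendix) then gives (19). ∎

**Remark 1:** The order $R^2/h$ cannot be improved for (16). Let $p=1$, $R\ge1$ and $\theta=R^2/(2h)\le1$, and take

$$B=C=\mathrm{diag}(R^{-2},R^{-2},1),\qquad A=B\,\mathrm{diag}(1,1-\theta,0).$$

Here $d\le6$. The entries of $z=x+y$ obey $\dot z_i=B_{ii}(\sigma_i-K_{11})z_i$, so $(z_1/z_2)^2$ is multiplied by $e$ during $[0,h]$. With probability $1/2$, this ratio is at most $e$ at time $h$. In that case

$$\sigma_1-\bar x^TA\bar y\ge\theta/(1+e)\ge R^2/(8h).$$

**Remark 2:** Inequality (20) does not refer to $x_*,y_*$. The proof of (18) therefore applies to any pair satisfying (1) with another nonincreasing diagonal in place of $\Sigma$, with $R$ taken to be the norm of that pair. The estimate remains useful when the exact canonical vectors are very large but nearly optimal vectors of moderate norm exist.

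**Remark 3:** The system of [3, Theorem 7] must be modified if a Gaussian start is to be allowed. For $n=m=p=1$ and $A=B=C=1$, it reads $\dot x=y(1-x^2)$, $\dot y=x(1-y^2)$. Every solution with $x(0)>1$ and $y(0)<-1$ satisfies $\dot x\ge x^2-1$ and escapes to infinity in finite time.

## 4 Convergence Properties of (16)

The limit of the solution is determined next. No sweep is needed for this result, since $h=0$ is allowed.

**Theorem 7.** *Let $A,B,C$ be as in Theorem 6, and let $h\ge0$. For Lebesgue almost every initial condition, the normalized solution of (16) converges exponentially to a solution of (1).*

**Proof.** We show by induction that, for almost every initial condition, $w_j$ converges exponentially to a vector with positive $\mathcal B$-seminorm, and that the limits of $e_1,\dots,e_j$ are orthonormal eigenvectors of $\tilde{\mathcal A}$ for $\sigma_1,\dots,\sigma_j$.

Fix initial values of the first $j-1$ columns for which this holds. In the time scale described after (17), $S(t)=S_j/(2p)$ converges exponentially to a matrix $S$. The largest eigenvalue of $\tilde S$ is $\lambda=\sigma_j/(2p)$. Its eigenspace consists of the eigenvectors of $\tilde{\mathcal A}$ for $\sigma_j$ that are orthogonal to the earlier limits. Choose $g>0$ so that all remaining eigenvalues of $\tilde S$ are at most $\lambda-g$.

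Fix $\delta$, and take $T=T_0^2$ in Theorem 5. For large $T_0$, assumption (4) holds, and the right side of (14) tends to zero as $T_0\to\infty$. Test (14) on a fixed vector $v$ with $Sv=\lambda\mathcal Bv$ and $\|v\|_{\mathcal B}=1$. For large $T_0$, this gives $\lambda-\rho(T)\le g/4$ with probability at least $1-\delta$.

As in (5), $\dot\rho\ge2a^2-2\|E(t)\|_*$. Since $E$ decays exponentially, for large $T_0$ we then have $\lambda-\rho\le g/2$ for all $t\ge T$. The number $\delta$ is arbitrary, so this inequality eventually holds for almost every $w_j(0)$.

Let $X^2=\|(\tilde S-\rho I)e_j\|^2$. Expansion in eigenvectors gives

$$(\lambda-\rho)(\rho-\lambda+g)\le X^2\le2(\lambda-\rho),$$

where the left inequality is Temple's inequality. If $b_0$ is the smallest nonzero eigenvalue of $\mathcal B$, then $b_0X^2\le a^2\le X^2$. Hence, for large $t$,

$$\frac d{dt}(\lambda-\rho)\le-b_0g(\lambda-\rho)+2\|E(t)\|_*.$$

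Thus $\lambda-\rho$ and $a$ decay exponentially. Both $\|\dot w_j\|/b$ and $|\dot b|/b$ are at most $a+\|E\|_*$. It follows that $b$ has a positive limit and that $w_j$ converges exponentially. The limit of $e_j$ has Rayleigh quotient $\lambda$, so it lies in the required eigenspace.

Fubini's theorem completes the induction. In the limit $K_{jj}=\sigma_j$ for all $j$, and Theorem 8 with $\epsilon=0$ gives (1). ∎

## 5 Conclusion

A Sanger's type system has been shown to converge to the leading canonical variates from almost every initial condition when $\sigma_p>0$, including for singular covariances and repeated correlations. From a Gaussian start, one sweep through the columns attains an accuracy governed by the norm of the canonical vectors, independently of the condition number and the spectral gaps.

The finite-time estimate is proved only at the end of the sweep. The exponential rate in Theorem 7 does depend on the gaps and on the smallest nonzero eigenvalue of $\mathcal B$. Whether a bound such as (18) holds for an autonomous system with $p>1$ simultaneously moving columns is not settled here.

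## 6 Appendix

The following matrix result converts bounds on the diagonal of $K$ into approximate solutions of (1). It uses the Eckart-Young cost function, which was applied to CCA in [9].

**Theorem 8.** *Let $\sigma_p>0$ and $0\le p\epsilon\le1$. If $P_{jj}>0$ and $K_{jj}\ge\sigma_j-\epsilon$ for all $j$, then (19) holds.*

**Proof.** Let $W=[e_1,\dots,e_p]$ and $G=W^TW$. Put $\Omega=\Sigma+\frac12I$, with diagonal entries $\omega_j\in[\frac12,\frac32]$, and define

$$\Phi(Z)=\|Z^TZ\|_F^2-2\,tr\big(Z^T(\tilde{\mathcal A}+\tfrac12I)Z\big)+\sum_j\omega_j^2.$$

If $\mu_1\ge\dots\ge\mu_p$ are the eigenvalues of $Z^TZ$, the trace inequality for symmetric matrices gives $\Phi(Z)\ge\sum_j(\mu_j-\omega_j)^2\ge0$.

The hypothesis states that $e_j^T\tilde{\mathcal A}e_j\ge\sigma_j-\epsilon+2\sum_{i<j}G_{ij}^2$. At $Z=W\Omega^{1/2}$ it follows that

$$0\le\Phi(Z)\le2\epsilon\sum_j\omega_j-2\sum_{i<j}\omega_j(2-\omega_i)G_{ij}^2\le3p\epsilon-\tfrac14\|G-I\|_F^2.$$

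Hence $\|G-I\|_F^2\le12p\epsilon$ and $\|Z\|\le3$.

On the set $\|Z\|\le4$, the gradient of $\Phi$ is bounded in spectral norm and is Lipschitz in Frobenius norm, with absolute constants. A gradient step of sufficiently small absolute step size therefore decreases $\Phi$ by at least $\|\nabla\Phi\|_F^2/c$. Since $\Phi\ge0$, we get $\|\nabla\Phi(Z)\|_F^2\le cp\epsilon$. Now

$$\nabla\Phi(Z)=4\big(W\Omega G-(\tilde{\mathcal A}+\tfrac12I)W\big)\Omega^{1/2},$$

and consequently

$$\|\tilde{\mathcal A}W-W\Sigma\|_F\le c\sqrt{p\epsilon}.\tag{21}$$

Let $D=\mathrm{diag}(I_n,-I_m)$ and $X=W^TDW$. Since $D\tilde{\mathcal A}+\tilde{\mathcal A}D=0$, inequality (21) gives $\|\Sigma X+X\Sigma\|_F\le c\sqrt{p\epsilon}$. Comparing entries, we obtain

$$\sigma_p\|X\|_F\le\|X\Sigma\|_F\le c\sqrt{p\epsilon}.$$

Finally,

$$\bar x^TB\bar x=G+X,\qquad \bar y^TC\bar y=G-X,\qquad \bar x^TA\bar y=W^T(I+D)\tilde{\mathcal A}W.$$

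By (21), the last matrix differs from $(G+X)\Sigma$ by at most $c\sqrt{p\epsilon}$ in Frobenius norm. This proves (19). ∎
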